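\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\title{A Short Proof of the Structural Complexity Bound for Graph Neural Networks: A Node-wise Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) pass information along edges, so it is natural to ask how the number of edges affects their generalization. Wang, Bai, Yang, Xu and Liang bound the generalization gap of a two-layer graph convolutional network by the number of nonzero entries of its aggregation matrix, using a layer-by-layer Rademacher analysis. We obtain the same complexity term, with the same constant, in a few lines. The output at each node is bounded in terms of its degree, and the network is then compared with the zero predictor. The proof uses no symmetrization, contraction principle or uniform convergence theorem. For losses that treat the classes symmetrically, it is deterministic and removes the confidence term. For other losses it applies Hoeffding's inequality to a single function. The original confidence term is printed with the number of nodes in place of the number of labeled nodes. We prove the corrected statement in general, and the printed statement for exactly those losses for which it is true.
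\end{abstract}

\section{Introduction}

Graph convolutional networks (GCNs) \citep{kipf} and graph attention networks (GATs) \citep{gat} are standard models for predicting the labels of a graph from a few labeled nodes. Their generalization has been studied through stability \citep{verma,cong}, Rademacher complexity \citep{lv,esser} and PAC-Bayesian analysis \citep{liao,sun,yi}. In these results the graph usually enters through its degrees or its spectrum.

\citet{wang} propose to count edges instead. They define the structural complexity $\eta$ of a GCN as the number of nonzero entries of its aggregation matrix. Their main result (Theorem 2 of that paper) concerns a two-layer GCN on $n$ nodes, of which $m$ are labeled, with feature norms at most $B$, weight norms at most $R_1,R_2$, and a bounded $L$-Lipschitz loss. It states that, with probability at least $1-\delta$, the population and empirical risks of every such network satisfy
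\begin{equation}\label{printed}
\epsilon(f)\le\hat\epsilon(f)+\frac{2LR_1R_2B\eta}{\sqrt m}+\sqrt{\frac{2\log(2/\delta)}{n}}.
\end{equation}
Their argument invokes a Rademacher generalization theorem, removes the layers by contraction, computes a second moment, and finishes with a chain of matrix norm inequalities.

In this paper we show that none of these steps is needed. Self-loops force $\eta\ge n\ge m$, so $\eta/\sqrt m\ge\sqrt n$. Meanwhile, no output of the network has norm above $R_1R_2B\sqrt n$. The complexity term in Eq.~\eqref{printed} therefore pays for replacing the whole network by zero, and only one fixed predictor is left to analyze.

The last term of Eq.~\eqref{printed} needs care. It is attributed to \citet{bartlett}, for whom $n$ is the sample size, which here is $m$. With $n$ read as the number of nodes, Eq.~\eqref{printed} is false for some losses. We treat both readings, and make three contributions.

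\begin{itemize}
\item[1.] We give a short proof of the bound with the sample size in the confidence term, for every graph, width and output dimension (Theorem~\ref{thm:gcn}).
\item[2.] We deduce Eq.~\eqref{printed} exactly as printed whenever the loss of the zero prediction does not depend on the label, as for cross-entropy. For all other losses we deduce it when $LR_1R_2B\eta\ge\sqrt{\log(1/\delta)/2}$, and show that a condition of this order is necessary (Corollary~\ref{cor:printed} and Proposition~\ref{prop:false}).
\item[3.] We show that the same comparison yields the complexity terms of \citet{wang} for single-head and multi-head GATs, under the conditions of Theorem~\ref{thm:gat}.
\end{itemize}

Section~\ref{sec:pre} fixes the setting and reviews earlier work. Section~\ref{sec:gen} contains the proofs, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

This section sets out the learning problem and the networks, and then describes the work on which our argument draws.

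\subsection{Notation}

Let $G=(V,E)$ be an undirected graph with $n$ nodes, adjacency matrix $A$ and degrees $d_v$. Put $\widetilde A=A+I_n$, and define
\[
\hat A_{vu}=\frac{\widetilde A_{vu}}{\sqrt{(1+d_v)(1+d_u)}},\qquad \eta=\|\hat A\|_0,
\]
where $\|\cdot\|_0$ counts nonzero entries. The symbol $\|\cdot\|_2$ is the Euclidean norm for vectors and the spectral norm for matrices. Node $v$ has a label $y_v$ and a feature vector $x_v$ with $\|x_v\|_2\le B$. These vectors are the rows of $X$.

A predictor $f$ assigns a vector $f_v\in\mathbb R^c$ to each node. The loss $\ell(z,y)$ is $L$-Lipschitz in $z$. Given a node distribution $\mathcal D$ and a sample $\mathcal S$ of $m\le n$ nodes, write
\[
\epsilon(f)=\mathbb E_{v\sim\mathcal D}\,\ell(f_v,y_v),\qquad
\hat\epsilon(f)=\frac1m\sum_{v\in\mathcal S}\ell(f_v,y_v),\qquad
\Gamma(f)=\epsilon(f)-\hat\epsilon(f).
\]

In probabilistic statements the bounded loss is normalized, as usual, to take values in $[0,1]$. Since \citet{wang} do not specify how $\mathcal S$ is drawn, we allow both standard models. In a \emph{random split}, $\mathcal S$ is a uniformly random $m$-subset of $V$ and $\mathcal D$ is uniform on $V$. In \emph{independent sampling}, $\mathcal S$ consists of $m$ independent draws from an arbitrary $\mathcal D$, counted with multiplicity. Our deterministic statements need neither a bounded loss nor a sampling model.

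\subsection{Graph Neural Networks}

The class $\mathcal F$ of two-layer GCNs consists of the predictors $f_v=h_v^{(2)}$, where
\begin{equation}\label{gcn}
h_v^{(0)}=x_v,\qquad
h_v^{(k)}=\sigma\Big(\sum_{u}\hat A_{vu}W^{(k)}h_u^{(k-1)}\Big),\qquad
\|W^{(k)}\|_2\le R_k\quad(k=1,2).
\end{equation}
The activation acts coordinatewise, is $1$-Lipschitz and vanishes at zero, as ReLU does. We use only the consequence $\|\sigma(z)\|_2\le\|z\|_2$. The condition $\sigma(0)=0$ is implicit in \citet{wang}: their first contraction step, taken with $R_2=0$, forces it. Throughout, we abbreviate
\[
K=LR_1R_2B.
\]

\subsection{Generalization Theory for Graph Neural Networks}

The closest predecessor of Eq.~\eqref{printed} is due to \citet{lv}, who bounds the Rademacher complexity of two-layer GCNs by removing one layer at a time. That result assumes equal degrees, a scalar output, a positively homogeneous activation and a Frobenius constraint on $W^{(1)}$. \citet{wang} follow a similar route for arbitrary graphs under spectral constraints, and theirs is the only argument for Eq.~\eqref{printed} known to us. It removes an activation from inside a Euclidean norm, which scalar contraction does not justify, and it sums $\|X\|_F^2$ over $m$ rows rather than $n$ (see Remark~\ref{rem:star}). We use none of its steps.

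Our ingredients are familiar. \citet{liao} and \citet{cong} bound the largest node representation by induction on the layers, and the former pay a factor $\max_v\sqrt{1+d_v}$ for each convolution. \citet{esser} bound the row sums of $\hat A$ by degrees, \citet{sun} control representations through the spectral norm, and \citet{yi} works with the propagated all-ones vector. We run the induction against the fixed vector $(\sqrt{1+d_v})_v$ of $\hat A$. This vector is classical \citep{chung} and is central to the study of over-smoothing \citep{oono}. Subtracting the loss of the zero prediction already appears in \citet{bartlett}. What we add is the observation that these elementary steps alone prove the edge-count bound.

The only outside result we use is the following one, and it is not needed for symmetric losses.

\begin{Lemma}[{\citealp[Theorem 1 and Section 6]{hoeffding}}]\label{lem:hoeffding}
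Fix $g:V\to[0,1]$ and $0<\delta<1$. Under either sampling model, with probability at least $1-\delta$,
\[
\mathbb E_{v\sim\mathcal D}\,g(v)-\frac1m\sum_{v\in\mathcal S}g(v)\le\sqrt{\frac{\log(1/\delta)}{2m}}.
\]
\end{Lemma}

\section{Generalization of GNNs Based on Node-wise Bounds}\label{sec:gen}

We first prove the bound for fixed aggregation. We then determine when the printed confidence term is valid, extend the argument to attention, and discuss what the proof says about edges.

\subsection{Generalization under Fixed Aggregation}

The following property decides whether any probability is needed.

\begin{Definition}[Neutral loss]
A loss is \emph{neutral} if $\ell(0,y)$ does not depend on $y$.
\end{Definition}

With one-hot labels, every loss that is invariant under renaming the classes is neutral, because permuting coordinates fixes the zero vector. Examples are the multiclass hinge and margin losses, the softmax cross-entropy with which \citet{wang} train their models, and truncations of these.

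\begin{Theorem}\label{thm:gcn}
For every sample $\mathcal S$, every distribution $\mathcal D$ and every $f\in\mathcal F$,
\begin{equation}\label{det}
|\Gamma(f)-\Gamma(0)|\le 2K\sqrt n\le\frac{2K\eta}{\sqrt m}.
\end{equation}
Consequently, for $0<\delta<1$, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy
\begin{equation}\label{main}
\epsilon(f)\le\hat\epsilon(f)+\frac{2LR_1R_2B\eta}{\sqrt m}+\sqrt{\frac{\log(1/\delta)}{2m}}.
\end{equation}
For a neutral loss, Eq.~\eqref{main} holds for every sample and without its last term.
\end{Theorem}

\begin{proof}
Let $s_v=\sqrt{1+d_v}$. Then $1\le s_v\le\sqrt n$ and $\sum_u\hat A_{vu}s_u=(1+d_v)/s_v=s_v$. If $\|h_u^{(k-1)}\|_2\le Cs_u$ for all $u$, Eq.~\eqref{gcn} therefore gives
\[
\|h_v^{(k)}\|_2\le R_k\sum_u\hat A_{vu}\|h_u^{(k-1)}\|_2\le R_kCs_v.
\]
Starting from $\|x_u\|_2\le Bs_u$ and applying this twice, we get
\begin{equation}\label{node}
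\|f_v\|_2\le R_1R_2Bs_v\le R_1R_2B\sqrt n.
\end{equation}
Averaging $|\ell(f_v,y_v)-\ell(0,y_v)|\le L\|f_v\|_2$ over $\mathcal D$ and over $\mathcal S$ gives
\begin{equation}\label{compare}
|\Gamma(f)-\Gamma(0)|\le L\,\mathbb E_{v\sim\mathcal D}\|f_v\|_2+\frac Lm\sum_{v\in\mathcal S}\|f_v\|_2,
\end{equation}
which is at most $2K\sqrt n$ by Eq.~\eqref{node}. The diagonal of $\hat A$ is positive, so $\eta\ge n\ge\sqrt{mn}$, and Eq.~\eqref{det} follows.

For a neutral loss, $\Gamma(0)=0$. In general, Lemma~\ref{lem:hoeffding} with $g(v)=\ell(0,y_v)$ bounds $\Gamma(0)$ by the last term of Eq.~\eqref{main}, on an event that does not involve $f$.
\end{proof}

\begin{Remark}
The last term of Eq.~\eqref{main} is less than half of $\sqrt{2\log(2/\delta)/m}$. Thus Theorem~\ref{thm:gcn} implies Eq.~\eqref{printed} with $n$ read as the sample size. The proof also works at any depth, with $R_1R_2$ replaced by $\prod_kR_k$ and no further factor from the graph.
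\end{Remark}

\begin{Remark}\label{rem:star}
For scalar outputs, let $\widehat{\mathfrak R}(\mathcal F)=\mathbb E_\zeta\sup_f|\frac1m\sum_{v\in\mathcal S}\zeta_vf_v|$, with independent uniform signs $\zeta_v$. This is at most $\sup_{f,v}|f_v|$, so Eq.~\eqref{node} also gives the estimate $\widehat{\mathfrak R}(\mathcal F)\le R_1R_2B\eta/\sqrt m$ of \citet{wang}.

Their derivation passes through the smaller quantity $R_1R_2B\|\hat A\|_2^2/\sqrt m$, where $\|\hat A\|_2=1$, but this is not a valid bound. Take a star with only its center labeled, use ReLU, and set all features and weights to the scalar $1$. Every leaf has $h_u^{(1)}\ge1/2$, so the output at the center is at least $(n-1)/(2\sqrt{2n})$. Hence $\widehat{\mathfrak R}(\mathcal F)$ has order $\sqrt n$, while the smaller quantity equals $1$.
\end{Remark}

\subsection{The Confidence Term}

We now take Eq.~\eqref{printed} literally, with $n=|V|$.

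\begin{Corollary}\label{cor:printed}
With probability at least $1-\delta$, Eq.~\eqref{printed} holds for all $f\in\mathcal F$ in each of the following cases:
\[
\text{(i) the loss is neutral;}\qquad
\text{(ii) } m\ge n/4;\qquad
\text{(iii) } K\eta\ge\sqrt{\log(1/\delta)/2}.
\]
\end{Corollary}

\begin{proof}
Case (i) is contained in Theorem~\ref{thm:gcn}. In case (ii), $1/(2m)\le2/n$, so Eq.~\eqref{main} implies Eq.~\eqref{printed}. In case (iii) we may therefore assume $m<n/4$. Then $2K\sqrt n\le K\eta/\sqrt m$. By Lemma~\ref{lem:hoeffding} and (iii), also $\Gamma(0)\le K\eta/\sqrt m$ with probability at least $1-\delta$. Now use $\Gamma(f)\le2K\sqrt n+\Gamma(0)$.
\end{proof}

Condition (iii) is mild: for $K\ge1$ it covers every $\delta\ge e^{-2n^2}$. The next result shows that it cannot be dropped for any loss that is not neutral.

\begin{Proposition}\label{prop:false}
Suppose that $a=\ell(0,y)-\ell(0,y')\in(0,1]$ for two labels $y,y'$. Let $m\ge1$ and $\delta=3^{-m}$. Take any graph with an even number $n\ge64m/a^2$ of nodes, half with label $y$ and half with label $y'$. If $K\eta\le\frac a9\sqrt{\log(1/\delta)}$, then under either sampling model Eq.~\eqref{printed} fails with probability greater than $\delta$.
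\end{Proposition}

\begin{proof}
Given the earlier draws, each sampled node has label $y'$ with probability at least $1/2-m/n>1/3$. So all $m$ of them have label $y'$ with probability greater than $\delta$. On this event the predictor $0\in\mathcal F$ has gap $a/2$. However, since $\log(2/\delta)<2m$,
\[
\frac{2K\eta}{\sqrt m}+\sqrt{\frac{2\log(2/\delta)}{n}}
<\frac{2a}{9}\sqrt{\log3}+\sqrt{\frac{4m}{n}}
<\frac a4+\frac a4.\qedhere
\]
\end{proof}

\begin{Remark}
The hypothesis on $K\eta$ is met by taking $R_1>0$ small. Hence, for a given loss, the printed statement holds for all graphs and parameters \emph{if and only if} the loss is neutral. Theorem~\ref{thm:gcn} proves it for all such losses.
\end{Remark}

\subsection{Generalization under Attention-Based Aggregation}

Eq.~\eqref{compare} holds for any predictor, so it applies to attention as well. A two-layer GAT with $\Delta$ heads computes
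\[
h_v^{(1)}=\mathop{\big\|}_{j=1}^{\Delta}\sigma\Big(\sum_u\alpha_{vu}^{(1,j)}W^{(1,j)}x_u\Big),\qquad
f_v=\sigma\Big(\frac1\Delta\sum_{j=1}^{\Delta}\sum_u\alpha_{vu}^{(2,j)}W^{(2,j)}h_u^{(1)}\Big).
\]
Here $\|$ is concatenation, $\|W^{(k,j)}\|_2\le R_k$, and each attention matrix is nonnegative with row sums at most one. For a threshold $\tau>0$, let $\eta_k$ count the coefficients in layer $k$, over all heads, that are at least $\tau$. These counts may depend on $f$.

In their proofs, \citet{wang} replace all coefficients below $\tau$ by zero. We call a network \emph{pruned} if every coefficient it uses is either zero or at least $\tau$.

\begin{Theorem}\label{thm:gat}
Let $f$ be a GAT as above. Suppose that either (i) $f$ is pruned, $\mathcal S$ consists of $m$ distinct nodes and $\mathcal D$ is uniform on $V$, or (ii) $\eta_1\eta_2\ge m\Delta^2$. Then
\begin{equation}\label{gatbound}
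|\Gamma(f)-\Gamma(0)|\le2LR_1R_2B\sqrt{\frac{\eta_1\eta_2}{m\Delta}}.
\end{equation}
\end{Theorem}

\begin{proof}
Let $p$ be the number of first-layer heads whose attention matrix is nonzero. Let $q_v$ be the fraction of second-layer heads whose row $v$ is nonzero. Since row sums are at most one,
\[
\|h_u^{(1)}\|_2\le R_1B\sqrt p,\qquad \|f_v\|_2\le R_1R_2B\sqrt p\,q_v.
\]
In case (i), $p\le\eta_1$ and $\sum_vq_v\le\eta_2/\Delta$. The averages of $q_v$ over $\mathcal S$ and over $V$ are thus at most $\min\{1,\eta_2/(m\Delta)\}\le\sqrt{\eta_2/(m\Delta)}$. In case (ii), $\sqrt p\,q_v\le\sqrt\Delta\le\sqrt{\eta_1\eta_2/(m\Delta)}$ at every node. In both cases Eq.~\eqref{compare} gives the claim.
\end{proof}

\begin{Remark}
The right side of Eq.~\eqref{gatbound} is the complexity term in Corollary 1 of \citet{wang}, and for $\Delta=1$ it is the term in their Theorem 3. As before, $\Gamma(0)$ vanishes for a neutral loss and is otherwise bounded by Lemma~\ref{lem:hoeffding}. Case (ii) covers unpruned networks whenever each attention row has an entry of size at least $\tau$, since then $\eta_k\ge n\Delta$. We make no claim outside cases (i) and (ii).
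\end{Remark}

\begin{Remark}
We recover their graph transformer bound (their Theorem 4) only in a range of parameters. In their notation, put $C=L\Pi_{Norm}^2B(1+R_1R_2)$ and $r=R_0\widetilde R$, and assume $\mathrm{Norm}(0)=0$. The attention block has output norm at most $rB\sqrt\Delta$. Passing through the two residual blocks gives $L\|f_v\|_2\le C(1+r\sqrt\Delta)$, so Eq.~\eqref{compare} yields
\[
|\Gamma(f)-\Gamma(0)|\le2C(1+r\sqrt\Delta).
\]
If $\eta_1\ge m$ and $t=r\sqrt{\Delta\eta_1/m}\ge1/3$, this is at most $8Ct$, and hence at most their term $8C(m^{-1/2}+t)$.

Some restriction is necessary. Take $r=0$, $\mathrm{Norm}$ equal to the identity, ReLU activation, basis vectors $x_v=e_v\in\mathbb R^n$, and $\ell(z,y)=\min\{1,\|z\|_2\}$. With $R_1=R_2=1$, the network can compute $f_v=e_v-P_{\mathcal S}\sigma(e_v)$, where $P_{\mathcal S}$ projects onto the labeled coordinates. For a random split with $n=2m$ its gap is $1/2$, while their bound tends to zero as $m$ grows.
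\end{Remark}

\subsection{Implications: The Role of the Edge Count}

The proof of Theorem~\ref{thm:gcn} uses $\eta$ only through the $n$ self-loops. Keeping $s_v$ in Eq.~\eqref{node} gives the sharper estimate
\[
|\Gamma(f)-\Gamma(0)|\le2K\max_v\sqrt{1+d_v},
\]
which only records how far the outputs can move from zero. The complexity term in Eq.~\eqref{printed} is never smaller than this, even when every node is labeled. For fixed $K>0$, neither term tends to zero. The GCN bound by itself therefore does not show that additional edges harm generalization. This observation does not affect the experiments of \citet{wang} or their analysis of Dirichlet energy.

\section{Conclusion}\label{sec:con}

The structural complexity bound for GCNs follows from a bound on each node's output, the Lipschitz property of the loss, and the inequalities $m\le n\le\eta$. Randomness enters only through the zero predictor, which also determines when the printed confidence term is valid. The same comparison gives the corresponding terms for GATs. A bound that explains generalization by counting edges would have to improve on this deterministic estimate.

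\end{document}
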